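\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tow}{\operatorname{tow}}

\title{Learning Agents Turn First-Price Auctions into Clock Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolumbus and Nisan showed that learning agents make the single-item first-price auction truthful for their users, provided that the dynamics converge. We determine how far this phenomenon extends. Take any number of bidders and any deterministic rule for choosing a set of winners, each of whom pays his bid. We prove that multiplicative-weights agents always learn the allocation prescribed for their users' values if and only if the rule is non-bossy and can be run as an ascending clock auction. In that case they also learn the exact truthful payments, so that honest reporting is a dominant strategy for the users. When bidders are substitutes, convergence extends to all mean-based agents, and this gives a first-price auction for many ad slots in which such agents reach the VCG outcome. When bidders are complements, the convergence time can be a tower of exponentials.
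\end{abstract}

\section{Introduction}

Consider a platform that runs the same auction many times, and users who do not bid in it themselves. Each user tells a learning agent what winning is worth to him, and the agent does the bidding. Kolumbus and Nisan \cite{KN} found that such delegation reverses the usual ranking of the two basic formats. In the second-price auction, multiplicative-weights agents settle on prices below the second value, and users can gain by exaggerating. In the first-price auction, two mean-based no-regret agents reach the second-price outcome if their dynamics converge at all, and then users do best by telling the truth. Kolumbus and Nisan conjectured that multiplicative weights needs no convergence assumption. Their positive findings stop at a single item. In a generalized first-price auction for two ad slots their simulated agents cycle, and the model that they fit to these simulations predicts that strategic users leave the auctioneer only $11\%$ of the welfare.

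A designer would like to know whether the single item is an accident. Suppose that she has chosen a rule for selecting winners, subject to whatever constraints her market imposes, and charges every winner his bid. \emph{For which rules will the agents find the allocation that she intended, at prices that make their users truthful?} We answer this question exactly for multiplicative weights.

\subsection{First-Price Auctions with General Allocation Rules}

An \emph{allocation rule} $x$ maps a profile of discrete bid levels to a set of winners. An \emph{instance} specifies the amount of money that each level stands for, the users' reported values, and the agents' positive initial weights. Agents bid below the reported values and learn at rate $\eta$. The \emph{truthful outcome} is the outcome of the usual dominant-strategy mechanism for $x$: the rule is applied to the values, rounded down to bid levels, and each winner pays the lowest bid with which he would still win.

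Two classical properties of $x$ decide the question. The rule is \emph{non-bossy} \cite{SS} if a bidder cannot change the set of winners without changing whether he himself wins. It is a \emph{clock rule}, or deferred-acceptance rule \cite{MS}, if it can be computed by raising personal prices, letting bidders drop out, and accepting those who remain. Formal definitions appear in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let multiplicative-weights agents play the repeated first-price auction of a non-bossy clock rule. For every instance and every $\delta>0$ there is a constant $C$ such that, for every $\eta\in(0,1]$, with probability at least $1-\delta$ the winners and the payments equal the truthful outcome in all but $C/\eta$ rounds of the infinite play. In particular, with probability $1$ they equal it in every round from some point on.
\end{theorem}

Thus, over $T$ rounds with $\eta$ fixed or tuned so that $\eta T\to\infty$, the users' average utilities converge to their utilities in a dominant-strategy mechanism. \emph{In the limiting meta-game among the users, reporting the true value to one's agent is a dominant strategy.} For a single item with a fixed tie-breaking order, this is the convergence conjectured in \cite{KN}. The theorem also covers welfare maximization over matroids, reverse-greedy selection under arbitrary feasibility constraints, and Moulin's cost-sharing mechanisms (Section~\ref{sec:clock}).

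No other rule has this guarantee, even if we ask only for the right winners.

\begin{theorem}\label{thm:converse}
Let $x$ be any allocation rule. Suppose that for every instance there is a constant $C$ such that, for every $\eta\in(0,1]$, with probability at least $1/2$ multiplicative-weights agents in the first-price auction of $x$ produce the winners that $x$ assigns to the rounded values in all but $C/\eta$ rounds. Then $x$ is a non-bossy clock rule.
\end{theorem}

The hypothesis ranges over all bid amounts and all initial weights. We do not claim that every other rule fails already with uniform weights on a uniform grid.

Milgrom and Segal \cite{MS} proved that the first-price auction of a non-bossy clock rule is solvable by iterated deletion of weakly dominated strategies. This does not imply Theorem~\ref{thm:main}, because multiplicative weights need not eliminate weakly dominated strategies. The second-price auction is solvable in a single round of deletion, and there the agents fail. In fact, the argument of \cite{KN} for that failure extends to our whole class (Appendix~\ref{app:threshold}).

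\begin{proposition}\label{prop:threshold}
Run a non-bossy clock rule with threshold payments in place of first-price payments, among multiplicative-weights agents with a fixed $\eta$. Almost surely, every winner's long-run average payment is at most his truthful payment. It is strictly smaller whenever lowering the losers' bids from the truthful profile can reduce his threshold.
\end{proposition}

Theorem~\ref{thm:main} also cannot follow from the no-regret or mean-based properties, or from the co-undominated equilibria of \cite{KN}. Consider the \emph{pair rule}: bidders $1$ and $2$ win together if both bid at least as much as bidder $3$, and otherwise bidder $3$ wins. This is a non-bossy clock rule. If the pair bid the lowest level and bidder $3$ bids the next one, nobody gains by deviating, however high the pair's values are. Mean-based no-regret agents can stay at this profile forever. Multiplicative-weights agents escape it through rare rounds in which both partners happen to bid high. Our proof has to account for such rounds. It follows the clock auction step by step and shows that each bid passed by the clock earns only a finite total amount over the entire play.

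\subsection{Ad Auctions and Matching Markets}

The difficulty with the pair rule is that two bidders need each other. Call a rule \emph{substitutable} if a loser remains a loser when other bidders raise their bids. For such rules the particular learning algorithm hardly matters.

\begin{theorem}\label{thm:subs}
Let arbitrary mean-based agents play $T$ rounds of the first-price auction of a monotone, non-bossy, substitutable rule. The fraction of rounds whose winners and payments equal the truthful outcome tends to $1$ in probability as $T\to\infty$.
\end{theorem}

This provides a remedy for the multi-slot failure in \cite{KN}. Let each of $n$ advertisers want at most one slot, and let advertiser $i$ report an arbitrary value $v_{is}\in[0,1]$ for each slot $s$. In the \emph{profit-target auction} \cite{BW,HJW}, his agent chooses a margin $\pi_i\in\{\epsilon,2\epsilon,\dots,1\}$ and bids $v_{is}-\pi_i$ on every slot $s$. The auctioneer selects a matching with the largest sum of bids, and winners pay their bids. The agent still learns a single number, but this number is now a profit per auction instead of a price per click.

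\begin{theorem}\label{thm:vcg}
Let arbitrary mean-based agents play $T$ rounds of the profit-target auction. In a fraction of the rounds that tends to $1$ in probability, the welfare is within $n\epsilon$ of optimal and every advertiser's utility is within $n\epsilon$ of his VCG utility, both measured by the reported values. Whatever the others report, no user can gain more than $3n\epsilon+o(1)$ per round in expectation by misreporting to his agent.
\end{theorem}

In the two-slot example of \cite{KN}, where both values are $1$ and the click-through rates are $1$ and $1/2$, the auctioneer's share under truthful reports therefore tends to one third of the welfare as $\epsilon\to0$.

\subsection{Speed of Convergence}

The constant in our proof of Theorem~\ref{thm:main} is a tower of exponentials whose height grows linearly with the number of bid levels. This cannot be avoided. Write $\tow(0)=1$ and $\tow(j+1)=e^{\tow(j)}$.

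\begin{theorem}\label{thm:tower}
Consider the pair rule with bids $0,\frac1k,\dots,\frac{k-1}{k}$, where $k\ge2$, and with all three values equal to $1$. There are initial distributions that give every bid probability at least $1/(500k^5)$, for which any constant $C$ satisfying Theorem~\ref{thm:main} with some $\delta<1$ is at least $\tow(k-1)$.
\end{theorem}

The proof is in Appendix~\ref{app:tower}. When bidders are complements, Theorem~\ref{thm:main} should therefore be read as identifying the limit of the dynamics, which need not be reached in any practical time.

\section{Further Related Work}

Most convergence results for learning in first-price auctions concern a single item. Hon-Snir, Monderer and Sela \cite{HMS} studied fictitious play. Feng et al.\ \cite{Feng} studied mean-based agents that begin with a long exploration phase, and also treated multi-position VCG auctions under this assumption. Deng et al.\ \cite{Deng} proved that mean-based agents converge when at least two bidders share the highest value. More recently, Ahunbay, Zheng and Lin \cite{AZL} obtained the second-price outcome in time average for online gradient ascent with arbitrary values, and Ipsen and Skoulakis \cite{IS} gave revenue rates for agents with no swap regret. Aggarwal et al.\ \cite{Agg} take a different route to truthful outcomes: they randomize the auction so that truthful bidding becomes strictly dominant. Our auctions are deterministic and charge winners their bids. The meta-game among users is developed for general games in \cite{KN2}.

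The closest static result is that of Milgrom and Segal \cite{MS}: among non-bossy rules, the first-price auction is dominance solvable exactly for the deferred-acceptance rules, and its solution is the threshold outcome. The class of rules, and the idea of ordering bids by the run of the clock, are theirs. Our contribution is to show that an actual learning process reaches this outcome, and that learnability forces both non-bossiness and the clock structure. Clock auctions are also weakly group-strategyproof \cite{MS} and obviously strategyproof \cite{Li}; their welfare guarantees are studied in \cite{DGR}. For the survival of weakly dominated strategies under replicator dynamics, see \cite{GBS}.

Profit-target bidding goes back to Bernheim and Whinston \cite{BW}. Hoy, Jain and Wilkens \cite{HJW} proposed it as a cure for the cycles of the generalized first-price auction. They showed that such bids always include a best reply, and proved convergence under axioms on when losers raise and winners lower their bids. The game of choosing margins is the pricing game of Babaioff, Nisan and Paes Leme \cite{BNP}, who proved that its mixed-equilibrium payoffs are unique under gross substitutes. Like their proof, our proof of Theorem~\ref{thm:subs} examines the profile of extreme bids, but it must allow for play that is correlated and changes over time. Finally, exponential and doubly exponential lower bounds for regularized learning in potential games appear in \cite{APPS}.

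\section{Preliminaries}\label{sec:prelim}

\paragraph{Allocation rules.}
Bidder $i\in[n]$ submits a level $b_i\in[k_i]=\{1,\dots,k_i\}$, and a deterministic rule selects the winners $x(b)\subseteq[n]$. We write $x_i(b)=1$ if $i\in x(b)$ and $x_i(b)=0$ otherwise, and we compare profiles coordinatewise. The rule is \emph{monotone} if $x_i$ is nondecreasing in $b_i$. It is \emph{non-bossy} if $x_i(a,b_{-i})=x_i(b)$ implies $x(a,b_{-i})=x(b)$. Changing one bid at a time shows that these two properties together are equivalent to the following one:
\begin{equation}\label{eq:M}
\text{raising winners' bids and lowering losers' bids does not change the set of winners.}\tag{M}
\end{equation}

\begin{definition}[\cite{MS}]
A \emph{clock auction} keeps an active set $A$ and a profile $\ell$, initially $A=[n]$ and $\ell=(1,\dots,1)$. At each step, depending only on the history of $(A,\ell)$, it either stops and declares $A$ the winners, or picks a bidder $i\in A$. If $b_i=\ell_i$, this bidder leaves $A$. Otherwise $\ell_i$ increases by one. A \emph{clock rule} is a rule computed by a clock auction.
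\end{definition}

Raising a winner's bid does not change the run of the clock. Hence clock rules are monotone, and non-bossy clock rules satisfy \eqref{eq:M}.

\paragraph{Instances and outcomes.}
Level $a$ of bidder $i$ stands for the amount $\beta_i(a)$, where $0=\beta_i(1)<\dots<\beta_i(k_i)$. User $i$ reports a value $v_i\in(0,1]$. Let $h_i$ be the highest level with $\beta_i(h_i)<v_i$; his agent uses only the levels in $[h_i]$. In the first-price auction, the agent's utility is $u_i(b_i)x_i(b)$, where $u_i(a)=v_i-\beta_i(a)>0$. Every profile $h$, together with any strictly decreasing functions $u_i:[h_i]\to(0,1]$, arises from suitable amounts and values.

For a monotone rule let $W=x(h)$, and for $i\in W$ let $\theta_i$ be the lowest level that wins against $h_{-i}$. In the \emph{truthful outcome} the winners are $W$, and $i\in W$ pays $\beta_i(\theta_i)$. A user then wins exactly when his report exceeds a price that does not depend on his report, and he pays that price. So a true report is a dominant strategy. We call a round \emph{correct} if $x(b)=W$ and $b_W=\theta_W$.

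\paragraph{Agents.}
In round $t=1,2,\dots$, multiplicative-weights agent $i$ draws $b_i^t$ from a distribution $p_i^t$ on $[h_i]$, independently of the other agents given the past. The initial distribution $p_i^1$ has full support, and
\[
p_i^{t+1}(a)\ \propto\ p_i^t(a)\bigl(1+g_i(a)\,x_i(a,b^t_{-i})\bigr).
\]
Here $g_i(a)=e^{\eta u_i(a)}-1$ for Hedge and $g_i(a)=\eta u_i(a)$ for the linear version. Our proofs apply to both, and in both $\eta u_i(a)\le g_i(a)\le e^\eta-1\le2\eta$. Unequal learning rates $\lambda_i\eta$, with fixed $\lambda_i\in(0,1]$, are covered by rescaling $u_i$.

An agent with horizon $T$ is \emph{mean-based} \cite{BMSW} if, for some $\gamma(T)\to0$, whenever the cumulative utility of a level trails that of another level by more than $\gamma T$, the agent plays the trailing level with probability at most $\gamma$. With the usual tuning, this class includes multiplicative weights, follow the perturbed leader, and EXP3.

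\section{Non-Bossy Clock Rules}\label{sec:clock}

We first give three examples, and then prove the inequality on which Theorem~\ref{thm:main} rests.

\paragraph{Reverse greedy.}
Fix a nonempty upward-closed family $\mathcal F$ of sets of bidders, and a strict ranking of all pairs $(i,a)$ that increases in $a$. Scan the submitted bids from the lowest rank to the highest, and discard a bidder whenever the remaining set is still in $\mathcal F$. A clock computes this rule by always picking, among the active bidders who can be discarded, the one whose pair $(i,\ell_i)$ ranks lowest. The output is the unique minimizer over $S\in\mathcal F$ of $\sum_{i\in S}2^{-\operatorname{rank}(i,b_i)}$, so \eqref{eq:M} holds. Given any feasibility constraint, we may let $\mathcal F$ consist of the supersets of maximal feasible sets; the output is then a maximal feasible set. For a matroid, with bids ranked by amount, it is a basis of maximum weight.

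\paragraph{Cost sharing.}
Let $\xi_i(S)$ be cost shares that weakly decrease as $S$ grows, and serve the largest set $S$ in which every bid covers its share \cite{MoS}. A clock computes this rule by picking any active bidder whose current amount is below his share. If a set is affordable after winners raise their bids, then its union with the old winning set was affordable before. Hence raising winners' bids changes nothing, and neither does lowering losers' bids.

\paragraph{The pair rule.}
With all three bidders at level $j$, the clock picks bidder $3$, and stops if he leaves. Otherwise it picks bidder $1$ and then bidder $2$. As soon as either of them leaves, it picks the other until he leaves too, and stops. Each bidder's status determines the set of winners, so the rule is non-bossy.

\medskip
Now fix a non-bossy clock rule and run its clock on the profile $h$. Let $R\le\sum_i h_i$ be the number of steps. Suppose that step $r$ picks bidder $i_r$ at level $a_r$, and let $\ell^r$ be the clock's profile after $r$ steps. Thus $a_r=\ell^{r-1}_{i_r}$, the pairs $(i_r,a_r)$ are distinct, and every pair $(j,a)$ with $a<\ell^r_j$ is among the first $r$ of them.

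\begin{lemma}\label{lem:clock}
Let $b\le h$.
\begin{enumerate}
\item[(a)] If $b\ge\ell^{r-1}$ and $b_{i_r}=a_r$, then $i_r$ loses at $b$.
\item[(b)] If $b\not\ge\ell^r$, then some bidder $j$ with $b_j<\ell^r_j$ loses at $b$.
\item[(c)] We have $\ell^R_W=\theta_W$, and $x(b)=W$ whenever $b_W\ge\theta_W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $b\le h$, the runs on $b$ and on $h$ can first differ only at a step where a bidder leaves under $b$ and stays under $h$. They therefore agree for $r$ steps exactly when $b\ge\ell^r$. This gives (a). For (b), take the bidder at whom the runs first differ. For (c), the runs agree to the end when $b\ge\ell^R$, and by \eqref{eq:M} the losers' bids may then be lowered. So $x(b)=W$ whenever $b_W\ge\ell^R_W$. If $i\in W$ and $a<\ell^R_i$, then (b) shows that $i$ loses at $(a,h_{-i})$. Hence $\ell^R_i=\theta_i$.
\end{proof}

For a product distribution $p$, let $\omega_j(p)$ be the probability that $j$ wins. By part (a), the bid $(i_r,a_r)$ can win only when some bidder $j$ is below the clock. A union bound over these events is too weak for us, since a bidder who never wins may remain below the clock forever. Non-bossiness lets us multiply each term by the probability that $j$ wins.

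\begin{lemma}\label{lem:resample}
Let $p$ be a full-support product distribution on the profiles $b\le h$. Put $q_j=\Pr[b_j<\ell^{r-1}_j]$ and $\sigma=\prod_j(1-q_j)$. Then
\[
\Pr\bigl[b_{i_r}=a_r\text{ and }i_r\text{ wins}\bigr]\ \le\ \frac1\sigma\sum_{j}q_j\,\omega_j(p).
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell^{r-1}$. Draw $b$ from $p$, and independently draw $c$ from $p$ conditioned on $c\ge\ell$. Start at $b$. As long as the current profile is not at least $\ell$, use Lemma~\ref{lem:clock}(b) to find a loser $j$ whose bid is below $\ell_j$, and replace his bid by $c_j$. Each bid is replaced at most once.

Suppose that $b_{i_r}=a_r$ and that $i_r$ wins at $b$. His bid is never replaced, and by Lemma~\ref{lem:clock}(a) he loses at the final profile. So some replacement changes the set of winners. The bidder $j$ concerned was a loser before this replacement, so by non-bossiness he is a winner after it. Hence there are a set $S$ and a bidder $j\in S$ such that $b_l<\ell_l$ for all $l\in S$, and $j$ wins at $(c_S,b_{-S})$.

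For fixed $S$ and $j$, these two events are independent. The first has probability $\prod_{l\in S}q_l$. The second has probability
$\Pr[\,j\in x(b)\mid b_S\ge\ell_S]\le\omega_j(p)/\prod_{l\in S}(1-q_l)$.
A union bound completes the proof, because
\[
\sum_{S\ni j}\ \prod_{l\in S}\frac{q_l}{1-q_l}=\frac{q_j}{1-q_j}\prod_{l\ne j}\frac1{1-q_l}=\frac{q_j}{\sigma}.\qedhere
\]
\end{proof}

\section{First-Price Auctions between Multiplicative-Weights Agents}

\subsection{Convergence to the Truthful Outcome}

Define the \emph{reinforcement} of level $a$ in round $t$, and its total over all levels, by
\[
z_i^t(a)=g_i(a)\,p_i^t(a)\,x_i(a,b^t_{-i}),\qquad m_i^t=\sum_a z_i^t(a)\le2 .
\]
The update then reads $p_i^{t+1}=(p_i^t+z_i^t)/(1+m_i^t)$. Let $\E_t$ and $\Pr_t$ condition on the history before round $t$, and let $u_{\min}=\min_i u_i(h_i)$. Since the bids are conditionally independent,
\begin{equation}\label{eq:exp}
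\E_t\,z_i^t(a)\le2\eta\,{\Pr}_t[b_i^t=a\text{ and }i\text{ wins}],\qquad
\E_t\,m_i^t\ge\eta\,u_{\min}\,\omega_i(p^t).
\end{equation}

The next lemma holds on every sample path. It says that a set of bids that receives little reinforcement cannot crowd out the other bids, and cannot keep much probability while the agent is being rewarded.

\begin{lemma}\label{lem:account}
Fix an agent and a set $D$ of his levels. Let $q^t=\sum_{a\in D}p^t(a)$ and $\rho^t=\sum_{a\in D}z^t(a)$. For every round $\tau$,
\[
1-q^\tau\ge(1-q^1)\exp\Bigl(-\sum_{t<\tau}\rho^t\Bigr),\qquad
\sum_{t<\tau}q^tm^t\le3\Bigl(1+\sum_{t<\tau}\rho^t\Bigr).
\]
\end{lemma}

\begin{proof}
Adding the same nonnegative number to the numerator and denominator of a fraction in $[0,1]$ does not decrease it. Hence
\[
1-q^{t+1}=\frac{(1-q^t)+(m^t-\rho^t)}{(1+\rho^t)+(m^t-\rho^t)}\ge\frac{1-q^t}{1+\rho^t}\ge(1-q^t)e^{-\rho^t},
\]
which gives the first bound. Next, the identity $q^{t+1}(1+m^t)=q^t+\rho^t$ implies $q^t\le3q^{t+1}$. Therefore $q^tm^t\le3q^{t+1}m^t=3(q^t-q^{t+1}+\rho^t)$, and summing gives the second bound.
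\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le r\le R$, let
\[
Z_r(t)=\sum_{s<t}\ \sum_{r'\le r}z^s_{i_{r'}}(a_{r'})
\]
be the reinforcement received before round $t$ by the first $r$ bids picked by the clock. Let $\delta'=\delta/(R+2)$, $\sigma_0=\prod_jp_j^1(h_j)$, and
\[
H(K)=\frac{3(K+3n)e^K}{\sigma_0u_{\min}}.
\]
None of the constants below depends on $\eta$.

\medskip\noindent\emph{Step 1: a stopped estimate.}
Fix $r$ and $K\ge0$, and let $\tau$ be the first $t$ with $Z_r(t)>K$, or $\infty$ if there is none. The event $t<\tau$ is determined before round $t$. Since $Z_r$ grows by at most $2n$ per round, $Z_r(\tau)\le K+2n$. Put $q_j^t=\Pr_t[b_j^t<\ell_j^r]$ and $\sigma^t=\prod_j(1-q_j^t)$. Apply Lemma~\ref{lem:account} to each agent $j$, with $D$ the levels below $\ell_j^r$. This gives $\sigma^t\ge\sigma_0e^{-K}$ for $t<\tau$, and $\sum_{t<\tau}\sum_jq_j^tm_j^t\le3(K+3n)$. Taking expectations and using \eqref{eq:exp}, we obtain
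\begin{equation}\label{eq:key}
\E\sum_{t<\tau}\frac1{\sigma^t}\sum_jq_j^t\,\omega_j(p^t)\ \le\ \frac{H(K)}{\eta}.
\end{equation}

\medskip\noindent\emph{Step 2: induction along the clock.}
Let $K_0=0$ and $K_r=K_{r-1}+2H(K_{r-1})/\delta'$. We claim that $\Pr[Z_r(\infty)>K_r]\le r\delta'$. This is trivial for $r=0$. For $r\ge1$, use Step 1 with $r-1$ and $K_{r-1}$. By \eqref{eq:exp}, Lemma~\ref{lem:resample} and \eqref{eq:key},
\[
\E\sum_{t<\tau}z^t_{i_r}(a_r)\le2H(K_{r-1}).
\]
By Markov's inequality, this sum exceeds $K_r-K_{r-1}$ with probability at most $\delta'$. On the event $Z_{r-1}(\infty)\le K_{r-1}$ we have $\tau=\infty$, and the sum equals $Z_r(\infty)-Z_{r-1}(\infty)$. The claim follows.

\medskip\noindent\emph{Step 3: winners stop bidding too low.}
Call round $t$ \emph{low} if $b_i^t<\theta_i$ for some $i\in W$. Use Step 1 with $R$ and $K_R$. By Lemma~\ref{lem:clock}(c), $\omega_i(p^t)\ge\sigma^t$ for all $i\in W$, and round $t$ is low with conditional probability at most $\sum_{i\in W}q_i^t$. By \eqref{eq:key}, the expected number of low rounds before $\tau$ is at most $H(K_R)/\eta$. Let $B=H(K_R)/\delta'$. By Step 2 and Markov's inequality, except with probability $(R+1)\delta'$ the whole play has at most $B/\eta$ low rounds.

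\medskip\noindent\emph{Step 4: winners stop bidding too high.}
Let $i\in W$ and $\theta_i<a\le h_i$, and put $d=u_i(\theta_i)-u_i(a)\in(0,1)$. In a round that is not low, both $a$ and $\theta_i$ win against the other bids, by Lemma~\ref{lem:clock}(c). Such a round multiplies $p_i(a)/p_i(\theta_i)$ by at most $e^{-\eta d/2}$, in either version of the algorithm. A low round multiplies this ratio by at most $e^\eta$. So, as long as at most $B/\eta$ low rounds have occurred before round $t$,
\[
p_i^t(a)\le\frac{e^{2B}}{p_i^1(\theta_i)}\,e^{-\eta d(t-1)/2}.
\]
The right side sums over $t$ to at most $3e^{2B}/(p_i^1(\theta_i)\,d\,\eta)$. Summing over $i$ and $a$ and applying Markov's inequality gives a constant $B'$ with the following property: except with a further probability $\delta'$, there are at most $B'/\eta$ rounds in which some $i\in W$ bids above $\theta_i$.

Every remaining round has $b_W=\theta_W$ and is correct by Lemma~\ref{lem:clock}(c). This proves the bound with $C=B+B'$. Since $\delta$ is arbitrary, the number of incorrect rounds is almost surely finite.
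\end{proof}

\subsection{Necessity of the Clock Structure}

We now let $x$ be arbitrary and pass to the limit $\eta\to0$. Let $\omega_i(a,p)$ be the probability that level $a$ wins against $p_{-i}$. The replicator equation of the auction is
\begin{equation}\label{eq:rep}
\dot p_i(a)=p_i(a)\bigl(u_i(a)\,\omega_i(a,p)-m_i(p)\bigr),\qquad m_i(p)=\sum_ap_i(a)\,u_i(a)\,\omega_i(a,p).
\end{equation}
We use the following standard approximation (compare \cite{BeW}).

\begin{lemma}\label{lem:fluid}
Let $p(\cdot)$ solve \eqref{eq:rep} with $p(0)=p^1$. For every set $E$ of profiles and every $s>0$, as $\eta\to0$,
\[
\eta\cdot\#\{t\le s/\eta:\ b^t\in E\}\ \longrightarrow\ \int_0^s{\Pr}_{p(s')}[E]\,ds'\qquad\text{in probability.}
\]
\end{lemma}

\begin{proof}
The increments $p^{t+1}-p^t$ are $O(\eta)$. Their conditional mean is $\eta$ times the Lipschitz vector field \eqref{eq:rep}, up to an error $O(\eta^2)$. Over $s/\eta$ rounds their martingale part has variance $O(\eta)$. The inequalities of Doob and Gronwall then give $\max_{t\le s/\eta}|p^t-p(\eta t)|\to0$ in probability. Finally, the count differs from $\sum_t\Pr_{p^t}[E]$ by a martingale of variance $O(1/\eta)$.
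\end{proof}

For the rest of this section, assume the hypothesis of Theorem~\ref{thm:converse}. By Lemma~\ref{lem:fluid}, in every instance every full-support solution of \eqref{eq:rep} satisfies
\begin{equation}\label{eq:finite}
\int_0^\infty{\Pr}_{p(s)}[x(b)\ne x(h)]\,ds<\infty .
\end{equation}
Recall that a mixed Nash equilibrium is \emph{quasi-strict} if each player's support is exactly his set of best replies.

\begin{lemma}\label{lem:qs}
In every instance, $x(b)=x(h)$ for all profiles $b$ in the support of a quasi-strict equilibrium $p^*$.
\end{lemma}

\begin{proof}
By \eqref{eq:finite}, it suffices to find a full-support solution that converges to $p^*$. If $p^*$ has full support, the constant solution will do. Otherwise, regard \eqref{eq:rep} as a polynomial vector field on the affine hull of the mixed profiles, and let $y$ be the vector of coordinates that vanish at $p^*$. In the linearization at the rest point $p^*$, these coordinates satisfy $\dot y=-\Lambda y$, where $\Lambda$ is diagonal with positive entries by quasi-strictness. So $y$ vanishes on every generalized eigenspace whose eigenvalue has nonnegative real part. Consequently the stable subspace projects onto the whole $y$-space. The local stable manifold is tangent to this subspace, so it contains points arbitrarily close to $p^*$ at which all coordinates of $y$ are positive. Such a point has full support, and its solution converges to $p^*$.
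\end{proof}

\begin{lemma}\label{lem:necM}
The rule $x$ satisfies \eqref{eq:M}.
\end{lemma}

\begin{proof}
Fix any profile $h$, and let $W=x(h)$ and $L=[n]\setminus W$. Take an instance with this $h$ and a full-support solution of \eqref{eq:rep}. We first find its limit.

For $j\in L$, the function $m_j$ is integrable by \eqref{eq:finite}. Since $-p_j(a)m_j\le\dot p_j(a)\le m_j$, the distribution $p_j$ converges to a limit with full support. For $i\in W$, let $\bar u_i=\sum_ap_i(a)u_i(a)$. Then $\dot p_i(a)$ differs from $p_i(a)(u_i(a)-\bar u_i)$ by at most the probability that $i$ loses, which is integrable. So the derivative of $\bar u_i$ is the variance of $u_i$ under $p_i$, plus an integrable term. As $\bar u_i$ is bounded, it converges and the variance is integrable. The variance is also Lipschitz in time, so it tends to $0$. The values of $u_i$ are distinct, and hence $p_i$ converges to a point mass at some level $P_i\le h_i$.

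By \eqref{eq:finite} and the full support of the losers' limits,
\begin{equation}\label{eq:P}
x(P,b_L)=W\quad\text{for all }b_L\le h_L .
\end{equation}
Moreover, for $i\in W$ each level $a<P_i$ loses against $(P_{-i},b_L)$ for some $b_L\le h_L$. Otherwise the derivative of $\log(p_i(a)/p_i(P_i))$ would tend to $u_i(a)-u_i(P_i)>0$, which is incompatible with convergence to $P_i$.

Now let $h'$ satisfy $h'_W\ge h_W$ and $h'_L=h_L$, and let $\Pi=\prod_{j\in L}h_j$. Take an instance with top profile $h'$ in which all the $u_i$ have values in $(1-1/\Pi,1]$. Let the bidders in $W$ bid $P$, and let those in $L$ bid uniformly. By \eqref{eq:P}, every level of a bidder in $L$ earns $0$, and each $i\in W$ earns $u_i(P_i)$. A higher level earns him strictly less, and a lower level earns him at most $1-1/\Pi$. So this is a quasi-strict equilibrium, and Lemma~\ref{lem:qs} gives $x(h')=W$.

Since $h$ was arbitrary, raising winners' bids never changes the set of winners. Applying this to the profiles in \eqref{eq:P} shows that $x(b)=W$ whenever $b_W\ge h_W$ and $b_L\le h_L$.
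\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Lemma~\ref{lem:necM}, $x$ is monotone and non-bossy. We construct a clock for it. With a state $(A,\ell)$ associate the set of profiles that are consistent with it,
\[
Q=\{b:\ b_i\ge\ell_i\text{ for }i\in A,\ \ b_j=\ell_j\text{ for }j\notin A\}.
\]
Call $i\in A$ \emph{safe} if he loses at every $b\in Q$ with $b_i=\ell_i$. The clock picks the safe bidder of smallest index, and stops when there is none. The set $Q$ shrinks along the run and always contains the submitted profile. Since only safe bidders are picked, two facts hold at every state:
\begin{enumerate}
\item[(i)] bidders outside $A$ lose at every $b\in Q$;
\item[(ii)] if $i\in A$, $a<\ell_i$ and $b\in Q$, then $i$ loses at $(a,b_{-i})$.
\end{enumerate}
We must show that $x=A$ on $Q$ when the clock stops. By \eqref{eq:M} it is enough to show that $x(\ell)=A$. We do so by building an instance with a suitable equilibrium.

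For $i\in A$ and $a\ge\ell_i$, let $\phi_i(a)$ be the probability that $a$ wins against $b_{-i}$ when $b$ is uniform on $Q$. This function is nondecreasing, and $\phi_i(\ell_i)>0$ because $i$ is not safe. Call $a$ \emph{critical} if $a=\ell_i$ or $\phi_i(a)>\phi_i(a-1)$. By monotonicity, rounding a bid down to the nearest critical level never changes that bidder's status within $Q$. By non-bossiness it never changes the set of winners. Let $p_i^*$ be the law of a uniform level in $\{\ell_i,\dots,k_i\}$ after this rounding.

Take $h_i=k_i$ for $i\in A$ and $h_j=\ell_j$ for $j\notin A$. For $i\in A$, set $u_i(a)=\phi_i(\ell_i)/(2\phi_i(a))$ at the critical levels, and extend $u_i$ to a strictly decreasing function from $[h_i]$ to $(0,1]$. For $j\notin A$, choose $u_j$ arbitrarily, and let $p_j^*$ have full support on $[h_j]$ with probability close to $1$ on $\ell_j$.

By (i) and \eqref{eq:M}, when all bidders in $A$ bid at least $\ell$, the bidders outside $A$ lose and their bids have no effect. So under $p^*$ all levels of these bidders earn $0$. For $i\in A$, a level $a\ge\ell_i$ earns $u_i(a)\phi_i(a)$. This equals $\phi_i(\ell_i)/2$ if $a$ is critical, and is strictly smaller otherwise. By (ii), a level below $\ell_i$ can win only if some $j\notin A$ bids below $\ell_j$. We choose the $p_j^*$ so that this event has probability less than $\min_{i\in A}\phi_i(\ell_i)/2$.

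Then $p^*$ is a quasi-strict equilibrium, and by Lemma~\ref{lem:qs} the set of winners is constant on its support. Each bidder in $A$ wins with positive probability and nobody else does, so this set is $A$. The profile $\ell$ lies in the support, and therefore $x(\ell)=A$.
\end{proof}

\section{Substitutes and Ad Auctions}

\subsection{Mean-Based Agents}

\begin{proof}[Proof of Theorem~\ref{thm:subs}]
By substitutability, for $i\in W$ the level $\theta_i$ wins against every $b_{-i}\le h_{-i}$. In particular all of $W$ win at $(\theta_W,h_{-W})$. By \eqref{eq:M}, the winners there are $x(h)=W$, and hence every profile $b\le h$ with $b_W=\theta_W$ is correct.

\medskip\noindent\emph{Step 1: a limiting path.}
Let $\gamma(T)\to0$ be valid for all the agents. Call a round \emph{exceptional} if some agent plays a level that trails his best level by more than $\gamma T$. The expected fraction of exceptional rounds is at most $\gamma\sum_ih_i$. So if the theorem fails, there is a sequence of realized plays, with $T\to\infty$, in which the fraction of exceptional rounds tends to $0$ and the fraction of incorrect rounds stays bounded away from $0$.

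For $t\in[0,1]$, count the occurrences of a profile $b$ in the first $tT$ rounds, divide by $T$, and interpolate linearly. Along a subsequence, these $1$-Lipschitz functions converge uniformly to nondecreasing functions $\mu_b$ with $\sum_b\mu_b(t)=t$. Some incorrect profile has $\mu_b(1)>0$. Put
\[
U_i(a,t)=\sum_b\mu_b(t)\,u_i(a)\,x_i(a,b_{-i}),\qquad M_i(t)=\max_aU_i(a,t).
\]
If $U_i(b_i,t)<M_i(t)$, then for large $T$ all occurrences of $b$ in a fixed neighborhood of time $t$ are exceptional. So $\mu_b$ is constant near $t$. It follows that
\begin{equation}\label{eq:F}
\mu_b(t')<\mu_b(t'')\ \Longrightarrow\ \text{for each $i$ there is $t\in(t',t'')$ with }U_i(b_i,t)=M_i(t).
\end{equation}
For $i\in W$ we have $U_i(\theta_i,t)=u_i(\theta_i)t$, which exceeds $U_i(a,t)$ for all $a>\theta_i$ and $t>0$. By \eqref{eq:F}, every profile of positive mass has $b_W\le\theta_W$.

\medskip\noindent\emph{Step 2: the first incorrect moment.}
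Let $t_0<1$ be the last time at which all incorrect profiles have mass $0$. For $j\notin W$ we have $M_j(t_0)=0$, since no level of $j$ wins when $b_W=\theta_W$. For $i\in W$ we have $M_i(t_0)=u_i(\theta_i)t_0$. This is trivial if $t_0=0$, and otherwise it follows from \eqref{eq:F} on short intervals ending at $t_0$. Let
\[
I=\{i:\ M_i(t)>M_i(t_0)\text{ for all }t>t_0\},\qquad J=[n]\setminus I .
\]
Then $W\subseteq I$. As the $M_j$ are nondecreasing, there is $t_1>t_0$ with $M_j(t_1)=0$ for all $j\in J$. Let $S$ be the set of profiles whose mass increases on $[t_0,t_1]$. No level of a bidder in $J$ wins against a profile in $S$. We will show that all profiles in $S$ are correct, contradicting the choice of $t_0$.

\medskip\noindent\emph{Step 3: the lowest bids win together.}
Define a profile $c$ by $c_i=\min_{b\in S}b_i$ for $i\in I$ and $c_j=1$ for $j\in J$. For $i\in I$, \eqref{eq:F} gives a time $t\in(t_0,t_1)$ with
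\[
U_i(c_i,t)=M_i(t)>M_i(t_0)\ge U_i(c_i,t_0).
\]
So $c_i$ wins against some profile in $S$, and by substitutability it wins against $c_{-i}$. Thus $I\subseteq x(c)$.

Now take any $b\in S$. The bidders in $J$ lose at $b$, so two uses of \eqref{eq:M} give $x(b)=x(b_I,c_J)=x(c)$. Hence $x(b)=I$. Starting at $b$, raise the bids of the bidders in $J$ to $h$, one at a time. Each $j\in J$ loses at $(h_j,b_{-j})$, so by substitutability he still loses after the earlier raises. By non-bossiness the set of winners never changes, and $x(b_I,h_J)=I$. By \eqref{eq:M}, it follows that $x(h)=I$ and that $x(b_i,h_{-i})=I$ for every $i\in I$. So $I=W$ and $b_W\ge\theta_W$. Together with Step 1 this gives $b_W=\theta_W$, and $b$ is correct.
\end{proof}

\subsection{The VCG Outcome and the Meta-game}

Let $w(S)$ be the largest reported value of a matching that uses only advertisers in $S$. The VCG utility of advertiser $i$ is $V_i=w([n])-w([n]\setminus\{i\})$. Margins are positive, so the set of winners of the profit-target auction maximizes $w(S)-\sum_{i\in S}\pi_i$, and the matching chosen for it has value $w(S)$. We break ties between sets in favor of the smallest $\sum_{i\in S}2^{-i}$. Ties between matchings with the same winners may be broken arbitrarily.

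We use the known fact that such matching functions $w$ are \emph{gross substitutes} \cite{LLN}: if $S$ maximizes $w(S)-\sum_{i\in S}\pi_i$ and some of the $\pi_i$ increase, then some new maximizer contains every member of $S$ whose $\pi_i$ did not change.

\begin{proof}[Proof of Theorem~\ref{thm:vcg}]
Fix the reports. Number the margins so that higher levels mean smaller margins, and let $u_i(a)$ be the margin at level $a$. The agents then play a game of the form defined in Section~\ref{sec:prelim}, in which $h$ is the profile with all margins equal to $\epsilon$. For a small enough $\zeta>0$, the winners at every profile form the unique maximizer of $w(S)-\sum_{i\in S}(\pi_i+\zeta2^{-i})$. Uniqueness gives \eqref{eq:M}, and together with gross substitutes it gives substitutability. So Theorem~\ref{thm:subs} applies, and it remains to evaluate a correct round.

The set $W$ maximizes $w(S)-\epsilon|S|$, so $w(W)\ge w([n])-n\epsilon$. When all other margins equal $\epsilon$, advertiser $i$ wins if $\pi_i<\Delta_i$ and loses if $\pi_i>\Delta_i$, where
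\[
\Delta_i=\max_{S\not\ni i}\bigl(w(S\cup\{i\})-\epsilon|S|\bigr)-\max_{S\not\ni i}\bigl(w(S)-\epsilon|S|\bigr).
\]
We have $0\le\Delta_i\le1$ and $|\Delta_i-V_i|\le(n-1)\epsilon$. His reported utility $\pi_i^*$ in a correct round is his largest winning margin, or $0$ if he has none. In both cases $\pi_i^*\in[\Delta_i-\epsilon,\Delta_i]$, so $|\pi_i^*-V_i|\le n\epsilon$.

Finally, let $\widetilde w$ and $\widetilde V_i$ be defined using user $i$'s true values and the other users' reports. In a correct round, his true utility equals the value of the chosen matching under these values, minus $w(W)$, plus $\pi_i^*$. Whatever he reports, this is at most
\[
\widetilde w([n])-\bigl(w([n])-n\epsilon\bigr)+V_i+n\epsilon=\widetilde V_i+2n\epsilon .
\]
A true report gives him at least $\widetilde V_i-n\epsilon$. Utilities are bounded, so the incorrect rounds contribute $o(1)$ to his expected average utility.
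\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Agg} G.~Aggarwal, A.~Gupta, A.~Perlroth, G.~Velegkas. Randomized truthful auctions with learning agents. arXiv:2411.09517, 2024.

\bibitem{AZL} M.~\c{S}.~Ahunbay, W.~Zheng, T.~Lin. Gradient dynamics in first-price auctions: iterative strategy elimination via cubic potentials. arXiv:2606.05108, 2026.

\bibitem{APPS} I.~Anagnostides, I.~Panageas, N.~Patris, T.~Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

\bibitem{BNP} M.~Babaioff, N.~Nisan, R.~Paes Leme. Price competition in online combinatorial markets. WWW, 2014.

\bibitem{BeW} M.~Bena\"im, J.~Weibull. Deterministic approximation of stochastic evolution in games. \emph{Econometrica} 71, 2003.

\bibitem{BW} B.~D.~Bernheim, M.~Whinston. Menu auctions, resource allocation, and economic influence. \emph{Quarterly Journal of Economics} 101, 1986.

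\bibitem{BMSW} M.~Braverman, J.~Mao, J.~Schneider, S.~M.~Weinberg. Selling to a no-regret buyer. EC, 2018.

\bibitem{Deng} X.~Deng, X.~Hu, T.~Lin, W.~Zheng. Nash convergence of mean-based learning algorithms in first price auctions. WWW, 2022.

\bibitem{DGR} P.~D\"utting, V.~Gkatzelis, T.~Roughgarden. The performance of deferred-acceptance auctions. EC, 2014.

\bibitem{Feng} Z.~Feng, G.~Guruganesh, C.~Liaw, A.~Mehta, A.~Sethi. Convergence analysis of no-regret bidding algorithms in repeated auctions. AAAI, 2021.

\bibitem{GBS} J.~Gale, K.~Binmore, L.~Samuelson. Learning to be imperfect: the ultimatum game. \emph{Games and Economic Behavior} 8, 1995.

\bibitem{HMS} S.~Hon-Snir, D.~Monderer, A.~Sela. A learning approach to auctions. \emph{Journal of Economic Theory} 82, 1998.

\bibitem{HJW} D.~Hoy, K.~Jain, C.~Wilkens. A dynamic axiomatic approach to first-price auctions. EC, 2013.

\bibitem{IS} A.~B.~Ipsen, S.~Skoulakis. Revenue guarantees of no-swap-regret dynamics in first price auctions. arXiv:2606.06085, 2026.

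\bibitem{KN} Y.~Kolumbus, N.~Nisan. Auctions between regret-minimizing agents. WWW, 2022. arXiv:2110.11855.

\bibitem{KN2} Y.~Kolumbus, N.~Nisan. How and why to manipulate your own agent: on the incentives of users of learning agents. NeurIPS, 2022.

\bibitem{LLN} B.~Lehmann, D.~Lehmann, N.~Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games and Economic Behavior} 55, 2006.

\bibitem{Li} S.~Li. Obviously strategy-proof mechanisms. \emph{American Economic Review} 107, 2017.

\bibitem{MS} P.~Milgrom, I.~Segal. Deferred-acceptance auctions and radio spectrum reallocation. EC, 2014. See also their working paper \emph{Deferred-acceptance heuristic auctions}, 2013, and Clock auctions and radio spectrum reallocation, \emph{Journal of Political Economy} 128, 2020.

\bibitem{MoS} H.~Moulin, S.~Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. \emph{Economic Theory} 18, 2001.

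\bibitem{SS} M.~Satterthwaite, H.~Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. \emph{Review of Economic Studies} 48, 1981.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Auctions with Threshold Payments}\label{app:threshold}

In this format a winner $i$ pays the amount of the lowest level that wins against $b_{-i}$. The agents still use the levels in $[h_i]$, and they update their weights with the utilities of this auction.

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
The level $h_i$ has maximal utility in every round, so its probability never decreases. The profile $h$ therefore has conditional probability at least $\prod_ip_i^1(h_i)$ in every round, and almost surely it occurs with positive lower frequency.

Let $i\in W$ and $a<\theta_i$. No round increases $p_i(a)/p_i(h_i)$, and each occurrence of $h$ multiplies this ratio by a fixed factor smaller than $1$. So $\sum_tp_i^t(a)<\infty$ almost surely. By the conditional Borel--Cantelli lemma, $b_W^t\ge\theta_W$ from some round on.

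From that round on, Lemma~\ref{lem:clock}(c) shows that the winners are $W$, that each $i\in W$ pays at most $\beta_i(\theta_i)$, and that every level of every loser has utility $0$. The losers' distributions are therefore frozen, with full support. So every profile $(h_W,b_{-W})$ with $b_{-W}\le h_{-W}$ occurs with positive lower frequency. If one of these profiles gives $i$ a threshold below $\theta_i$, then the upper limit of his average payment is strictly below $\beta_i(\theta_i)$.
\end{proof}

\section{Speed of Convergence}\label{app:tower}

Under the pair rule, the longer the pair are stuck at one level, the longer bidder $3$ takes to react when they finally outbid him. During that delay the pair become so attached to their new level that their next escape takes exponentially longer. The proof makes this quantitative.

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
Let every agent start with probability $\xi=1/(500k^5)$ on each level above $1$, and with the remaining probability on level $1$. Here $u(a)=(k-a+1)/k$, and a round can be correct only if $b_1=k$. Consider the solution of \eqref{eq:rep}, with time denoted by $t$. By symmetry, $p_1=p_2$. Define
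\[
f_j=\Pr[b_1>j],\quad F_j(t)=\int_0^tf_j,\quad y_j=\Pr[b_3>j],\quad
\nu_j(t)=\int_0^t\Pr[b_3\le\min(j,b_2)],\quad D_j=\nu_k-\nu_j .
\]
By Lemma~\ref{lem:fluid}, any valid constant satisfies $C\ge\int_0^\infty(1-f_{k-1})$. In particular, by Theorem~\ref{thm:main}, $F_j(t)\to\infty$ for every $j<k$.

From the definitions,
\begin{equation}\label{eq:t1}
D_j(t)\le\int_0^tf_jy_j\le F_j(t),\qquad \nu_{j+1}(t)\ge F_j(t)-\int_0^tf_jy_{j+1}.
\end{equation}
The weight of bidder $1$'s level $a$ is its initial weight times $e^{u(a)\nu_a}$. For $a>j$ we have $u(a)\nu_a-u(j)\nu_j\le D_j-\nu_j/k$. Comparing the higher levels with level $1$, and with level $j+1$, gives
\begin{equation}\label{eq:t2}
f_1\le2k\xi e^{D_1},\qquad f_{j+1}\le kf_j\exp\bigl(D_{j+1}-\nu_{j+1}/k\bigr)\quad(j\ge1).
\end{equation}
Bidder $3$'s level $j+1$ has cumulative utility at least $u(j+1)(t-F_j)$, while each higher level has at most $(u(j+1)-1/k)t$. So
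\begin{equation}\label{eq:t3}
y_{j+1}\le k\exp\bigl(F_j-t/k\bigr)\quad(j\ge1).
\end{equation}

Let $L_j=2(6k^2)^{j-1}$. Define $T_j$ by $F_j(T_j)=L_j$, and put $X_j=T_j/(4k^2L_j)$. We claim that $X_1\ge7k^2$ and that $X_{j+1}\ge e^{X_j}$ for $1\le j\le k-2$.

Until time $T_1$ we have $D_1\le2$, and so $f_1\le15k\xi$ by \eqref{eq:t2}. Hence $T_1\ge2/(15k\xi)\ge56k^4$, which gives $X_1\ge7k^2$.

For the inductive step, write $L=L_j$ and $X=X_j\ge7k^2$. Let $t^*\ge T_j$ be the time at which $F_j(t^*)=T_j/(2k)=2kLX$. On $[T_j,t^*]$, \eqref{eq:t3} gives $y_{j+1}\le ke^{-t/(2k)}$. The integral of this bound is at most $2k^2e^{-2kLX}\le1$. Therefore $\int_0^{t^*}f_jy_{j+1}\le L+1\le2L$. By \eqref{eq:t1} and $f_{j+1}\le f_j$, until time $t^*$ we have $D_{j+1}\le2L$ and $\nu_{j+1}\ge F_j-2L$. Then \eqref{eq:t2} gives $f_{j+1}\le f_j\min\{1,ke^{4L-F_j/k}\}$, and integrating with respect to $F_j$ yields
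\[
F_{j+1}(t^*)\le k(4L+\ln k+1)\le5k^2L .
\]
So $F_{j+1}$ must still grow by at least $k^2L$ after time $t^*$ in order to reach $L_{j+1}=6k^2L$. On $[t^*,T_{j+1}]$ we have $D_{j+1}\le6k^2L$ and $\nu_{j+1}/k\ge2LX-L$. Since $X\ge7k^2$, \eqref{eq:t2} gives $f_{j+1}\le ke^{-LX}$ on this interval. Hence $T_{j+1}\ge Le^{LX}\ge Le^{2X}$, and
\[
X_{j+1}=\frac{T_{j+1}}{24k^4L}\ge\frac{e^{2X}}{24k^4}\ge e^X .
\]
This proves the claim. It follows that $C\ge T_{k-1}-L_{k-1}\ge X_{k-1}\ge\tow(k-1)$.
\end{proof}

\end{document}
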